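\documentclass[12pt]{amsart}
\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gev}{g_{\mathrm{ev}}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Sq}{Sq}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title[Dynamic feedback on spheres]{Dynamic Feedback on Spheres: how much does the twist buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
No dynamic feedback on a fibre bundle over $S^n$ with connected, finite-dimensional fibre stabilizes an equilibrium globally. We ask how large the codimension of the set of failing initial conditions can be when the bundle and the closed-loop vector field are chosen freely. On trivial bundles the answer is $n$. We show that twisting improves on this if and only if $n$ is even, and that the improvement tends to infinity along even $n$. We find the optimum for all odd $n$ and for seventeen even $n$, including every even $n\leq 22$ except $16$. For $S^6$ it is $9$: some $8$-connected closed manifold fibres smoothly over $S^6$, and no $9$-connected manifold does.
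\end{abstract}

\maketitle

\section{Introduction}

The basin of an asymptotically stable equilibrium is contractible, so on a closed manifold $M$ every continuous state feedback fails for some initial conditions~\cite{BB}. A dynamic feedback evolves instead on the total space of a fibre bundle $E\to M$, whose topology is a design parameter. Belabbas and Ko~\cite{BK} proved that failures remain unavoidable. They also proved that, for fibres of positive dimension, the failure set can be a single point only if the bundle is twisted. This raises a quantitative question: \emph{how thin can twisting make the failure set?}

We study this question for $M=S^n$ and measure thinness by codimension. Trivial bundles achieve $n$ and no more. The Hopf bundles over $S^2$, $S^4$ and $S^8$ achieve $2n-1$. Any improvement on $n$ requires an $n$-connected total space, and by Adams' theorem~\cite{Adams} a bundle of connected spheres can have one only in those three dimensions. One might therefore expect twisting to be useless on all other spheres. We show that it helps on every even sphere, and in low dimensions we determine by how much.

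The bundle description of control systems is due to Brockett~\cite{Brockett}. Local obstructions in this setting are studied in~\cite{KK,JSJ}, and the set on which a static feedback must be discontinuous in~\cite{Bar}. In topology, the closest results we know are the restrictions that Gottlieb~\cite{Gottlieb} and Weingram~\cite{Weingram} place on fibrations over spheres with finite fibre. Our upper bound rests on an even-sphere version of Weingram's incompressibility theorem. Basu and Ghosh~\cite{BG} construct Hopf-like sphere fibrations over highly connected manifolds, in low dimensions or after inverting primes. The difficulty here lies entirely at the prime $2$. We meet it by adapting the proof of the periodicity theorem~\cite{HS}, in particular J.~Smith's idempotents. The passage from stable data to a finite fibre is in the spirit of~\cite{AS}.

Unless stated otherwise, manifolds are smooth, finite-dimensional and without boundary, and the fibres of bundles are connected.

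\section{On dynamic feedback and failure sets}

We use the strong notion of stabilization of~\cite{BK}, in which the state of the controller converges as well.

\begin{definition}
A \emph{closed loop} over $M$ is a smooth fibre bundle $p:E\to M$ with fibre $U$, together with a smooth, forward complete vector field $f_{cl}$ on $E$ and an asymptotically stable equilibrium $z^*$. Its \emph{failure set} $C$ is the complement of the basin of $z^*$. The \emph{codimension} of $C$ is $\dim E-\dim C$, where $\dim C$ is the covering dimension; it is infinite if $C$ is empty. We write $c(M)$ for the supremum of this codimension over all closed loops.
\end{definition}

The fibre may be noncompact and of any finite dimension, and no regularity is assumed of the closed set $C$.

Every such $f_{cl}$ is a dynamic feedback for the fully actuated system $\dot x=v$, with input $v=dp(f_{cl}(z))$. Thus \emph{our upper bounds on $c(M)$ hold for every control system on $M$, while our lower bounds concern the fully actuated one.}

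\section{Statement of the main results}

The first result says when twisting helps.

\begin{theorem}\label{th:parity}
On trivial bundles over $S^n$, the largest codimension of a failure set is $n$. If $n$ is odd, then $c(S^n)=n$. If $n$ is even, then
$$c(S^n)>n \qquad\text{and}\qquad c(S^n)>n+\log_2 n-3.$$
\end{theorem}

The second gives exact values.

\begin{theorem}\label{th:values}
We have
$$
c(S^n)=\begin{cases}
n+1 & \text{for } n=2,\\
n+3 & \text{for } n=4,6,10,18,\\
n+7 & \text{for } n=8,12,14,20,22,26,34,36,38,42,50,66.
\end{cases}
$$
For every other even $n$, we have $n+7\leq c(S^n)\leq 5n/3-1$.
\end{theorem}

For even $n$, both theorems follow from a comparison with a stable problem. Call a spectrum \emph{even} if it is finite and all its cells have even dimension.

\begin{definition}
Let $2\leq g\leq n$, with $n$ even. An \emph{$(n,g)$-complex} is a finite spectrum $Z$, obtained from $S^0$ by attaching cells of dimensions between $g$ and $n$, such that $\Sq^n$ of the generator of $H^0(Z;\F_2)$ is nonzero on some class in $H_n(Z;\Z)$. Let $g(n)$ be the largest $g$ for which there is an $(n,g)$-complex, and $\gev(n)$ the largest for which there is an even one.
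\end{definition}

For instance, an $(n,n)$-complex exists exactly when there is a map of Hopf invariant one.

\begin{theorem}\label{th:gap}
For every even $n\geq 2$,
$$n+\gev(n)-1\ \leq\ c(S^n)\ \leq\ n+g(n)-1 .$$
The lower bound is achieved by a gradient flow on a closed manifold $E$.
\end{theorem}

We do not determine $c(S^n)$ for all even $n$. The first open case is $c(S^{16})$, which we show to be $23$ or $24$. We also give no estimate for the dimension of the controllers that we construct.

\section{Background on algebraic topology}

We work with $\infty$-categories of spectra and modules. We write $\otimes$ for the smash product, $(-)^\vee$ for duals and $\Sph[T]$ for $\Sigma^\infty_+T$. A spectrum is \emph{$N$-connective} if $\pi_i=0$ for $i<N$. A module over a ring spectrum is \emph{finite} if it is built from finitely many free cells. Over a connective ring with $\pi_0=\Z$ or $\Z_{(2)}$, retracts of finite modules are finite.

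Let $\Sym X=\bigoplus_i (X^{\otimes i})_{h\Sigma_i}$ be the free commutative ring on $X$. If $X$ is the suspension spectrum of a connected pointed space, the multiplicative form of the Snaith splitting~\cite{Kahn} is an equivalence of augmented commutative rings
\begin{equation}\label{eq:snaith}
\Sym X\simeq \Sph[\Omega^\infty X].
\end{equation}
Nakaoka's stability theorem~\cite{Nakaoka} states that
\begin{equation}\label{eq:nakaoka}
H_l(B\Sigma_i,B\Sigma_{i-1};\Z)=0\quad\text{for } l<i/2 .
\end{equation}

\head{Local systems.}
A local system on a space $T$ is a functor from $T$ to spectra, and $\one$ is the constant system $\Sph$. Connectivity is measured on stalks. Pullback $f^*$ has a left adjoint $f_!$, whose stalks are the colimits over the homotopy fibres of $f$. Hence $f_!$ commutes with base change. For connected $T$, local systems are $\Sph[\Omega T]$-modules. The free module is the pushforward of $\Sph$ from the base point, and a CW structure on $T$ gives a cell structure on $\one$.

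We use the nilpotence theorem~\cite[Theorem 3]{HS} in the following form. It follows because a finite spectrum with nonzero rational homology has nonzero Morava $K$-theory at all primes and heights.

\begin{theorem}[Hopkins--Smith]\label{th:nil}
Let $\phi:I\to\Sph$ be a map of finite spectra. If $\phi\otimes L$ is null for some finite $L$ with $H_*(L;\Q)\neq0$, then $\phi^{\otimes k}$ is null for some $k$.
\end{theorem}

To obtain smooth bundles we use \cite[Theorem H]{KW}, a result first stated by Weiss and Williams.

\begin{theorem}[Klein--Williams]\label{th:smooth}
Let $T\to B$ be a fibration with homotopy finite base and fibres, and $S$ a finite complex of Euler characteristic zero. Then $T\times S\to B$ is fibre homotopy equivalent to a smooth bundle of compact manifolds, possibly with boundary.
\end{theorem}

\head{Synthetic spectra.}
We need two facts about the category of $MU$-synthetic spectra, which is stable and presentably symmetric monoidal. See \cite[\S4]{Pst} and \cite[\S9, Appendix A]{BHS}. Write $\Ext^{s,t}(Y)=\Ext^{s,t}_{MU_*MU}(MU_*,MU_*Y)$.

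\begin{enumerate}
\item[(S1)] There is an additive symmetric monoidal functor $\nu$ from even spectra to compact synthetic spectra. It preserves cofibre sequences of even spectra. There is a symmetric monoidal, colimit-preserving functor $\tau^{-1}$ back to spectra, with $\tau^{-1}\nu Y\simeq Y$.
\item[(S2)] Put $\pi^{s,t}V=[\Sigma^{-s}\nu S^t,V]$. If $Y$ is even and $\Ext^{s+j,t+j}(Y)_{(2)}=0$ for all $j\geq0$, then $(\pi^{s,t}\nu Y)_{(2)}=0$.
\end{enumerate}
Fact (S2) comes from the $\tau$-Bockstein spectral sequence. It can be localized because each stem contains only finitely many nonzero $\Ext$ groups.

The next lemma is a form of Smith's construction \cite[Appendix C]{Orange}. We prove the version that we use.

\begin{lemma}\label{lem:smith}
For every $\kappa>0$ there is a nonzero even spectrum $Y$ with $\Ext^{s,t}(Y)_{(2)}=0$ for $t<\kappa s$.
\end{lemma}

\begin{proof}
The mod $2$ homology of an even spectrum is a comodule over $P=\F_2[\xi_1^2,\xi_2^2,\dots]$. Choose $j$ with $2^{j+2}\geq\kappa$, and consider the finite Hopf algebra
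$$P'=P/(\xi_1^{2^{j+2}},\xi_2^{2^{j+1}},\dots,\xi_{j+1}^{4},\xi_{j+2}^2,\xi_{j+3}^2,\dots).$$
Let $N=2^{j+1}$ and $V=\widetilde H_*(\mathbb{CP}^N;\F_2)$. The generators of $P'$ are matrix coefficients of $V$. So $\operatorname{Spec}P'$ is a closed subgroup of the $h$th Frobenius kernel of $GL(V)$, for some $h$.

The Steinberg module of highest weight $(2^h-1)(N-1,\dots,1,0)$ is tilting, and is injective over this kernel \cite[II.3.18, II.10.2]{Jantzen}. It is therefore injective over $P'$. Its highest weight has distinct parts, so it is a summand of some $V^{\otimes k}$ \cite[\S4]{Erdmann}. The map $\F_2\Sigma_k\to\operatorname{End}_{GL(V)}V^{\otimes k}$ is onto~\cite{DP}, so an idempotent of $\F_2\Sigma_k$ cuts out this summand. The idempotent lifts to $\Z_{(2)}\Sigma_k$, which is semiperfect because $\Q\Sigma_k$ is split semisimple. The resulting summand of $(\Sigma^\infty\mathbb{CP}^N)^{\otimes k}_{(2)}$ has free, even homology. It is thus the localization of a connective even spectrum $Y$, and $H_*Y$ is nonzero and injective over $P'$.

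Let $H$ be a nonnegatively graded $P$-comodule that is injective over $P'$. It embeds in the injective $P$-comodule $P\,\square_{P'}H$. The cokernel is again injective over $P'$, and it starts at least $2^{j+2}$ degrees above $H$. Iterating, $\Ext_P^{s,t}(\F_2,H)=0$ for $t<\kappa s$. Apply this to $H=I^i/I^{i+1}\otimes H_*Y$, where $I=(2,v_1,v_2,\dots)\subset BP_*$. These groups form the first page of the algebraic Novikov spectral sequence \cite[\S4.4]{Green}, and the lemma follows.
\end{proof}

\section{Proof of the results}

We first translate codimension into connectivity.

\begin{proposition}\label{prop:dyn}
If a closed loop has a failure set of codimension at least $c$, then $E$ is $(c-1)$-connected. Conversely, if $c\geq2$ and $E$ is closed, $(c-1)$-connected and of dimension at least $6$, then some gradient flow on $E$ has a failure set of codimension at least $c$.
\end{proposition}

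\begin{proof}
Since $E$ is connected, we may assume $c\geq2$. The basin $E-C$ is contractible~\cite{BB}. The preimage of $C$ in the universal cover of $E$ has codimension at least $2$, so its complement is connected \cite[Chapter IV]{HW}. This complement covers the basin, so it has one sheet and $\pi_1(E)=0$. For $0<i<c$, Alexander duality gives
$$H_i(E)\simeq H_i(E,E-C)\simeq \check H_c^{\dim E-i}(C)=0,$$
and the Hurewicz theorem applies.

For the converse, Smale's theorem~\cite{Smale} gives a Morse function with one minimum and no critical points of index $1,\dots,c-1$. The failure set of its negative gradient flow is a finite union of stable manifolds, each of dimension at most $\dim E-c$.
\end{proof}

The topological forms of our results are the following.

\begin{theorem}\label{th:A}
Let $E\to S^n$ be a fibre bundle whose fibre $U$ is a connected manifold. If $n$ is odd, $E$ is not $n$-connected. If $n$ is even, $g\geq2$ and $E$ is $(n+g-2)$-connected, then $g\leq n$ and there is an $(n,g)$-complex.
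\end{theorem}

\begin{theorem}\label{th:B}
If there is an even $(n,g)$-complex, then there is a smooth bundle $E\to S^n$ with $E$ closed, $(n+g-2)$-connected and of dimension at least $6$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:A}}

For $n=1$, the map $\pi_1(E)\to\pi_1(S^1)$ is onto because $U$ is connected. Let $n\geq2$ and $g\geq 2$, and suppose that $E$ is $(n+g-2)$-connected. Attach cells of dimension at least $n+g$ to $S^n$, finitely many in each dimension, to obtain a space $B$ with $\pi_i(B)=0$ for $i\geq n+g-1$. The composite $E\to S^n\to B$ is null. Passing to fibres, we see that the looped inclusion factors as
\begin{equation}\label{eq:factor}
\Omega S^n\xrightarrow{\ h\ }U\longrightarrow\Omega B .
\end{equation}

\head{Obstruction for odd spheres.}
Take $g=2$, so that $\Omega B=K(\Z,n-1)$. By~\eqref{eq:factor}, the generator of $H^{n-1}(\Omega S^n)$ comes from $U$. All its powers are nonzero, which is impossible since $U$ is finite-dimensional.

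\head{Obstruction for even spheres.}
Put $d=2n-2$ and write $H_*(\Omega S^n)=\Z[\theta]$. The class $u\in H^d(\Omega S^n)$ dual to $\theta^2$ satisfies $\langle u^k,\theta^{2k}\rangle=\pm k!$. The following lemma is the analogue of Weingram's theorem~\cite{Weingram} on loop spaces of odd spheres.

\begin{lemma}\label{lem:weingram}
For every $q\geq2$ and $\xi\in H^d(U;\Z/q)$, we have $h^*\xi=0$.
\end{lemma}

\begin{proof}
Let $\rho:U'\to U$ be the homotopy fibre of $\xi:U\to K(\Z/q,d)$. The fibre of $\rho_!\one\to\one$ has stalk $\Sigma^\infty K(\Z/q,d-1)$, whose homotopy groups are finite. Since $U$ is finite-dimensional, the obstruction to a section lies in a group of finite exponent. So for some $N\geq1$, the map $N:\one\to\one$ lifts to $\rho_!\one$.

Let $T\to\Omega S^n$ be the pullback of $\rho$. Pulling back the lift and taking homology, we find that $N\theta^{2k}$ comes from $H_*(T)$ for every $k$. Write $h^*\xi=bu$ modulo $q$. This class vanishes on $T$, so there $bu=qw$ for an integral class $w$. Evaluating $w^k$ on a lift of $N\theta^{2k}$ gives
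$$N\,k!\,(b/q)^k\in\Z\quad\text{for all }k .$$
For $k=2^j-1$, every prime divides $k!$ at most $k-j$ times. Letting $j$ grow shows that $b/q$ is an integer.
\end{proof}

The group $H_d(\Omega B)$ is finitely generated, so its nonzero elements are detected by cohomology with finite cyclic coefficients. By~\eqref{eq:factor} and Lemma~\ref{lem:weingram}, $\theta^2$ maps to zero in it.

Since $B$ is $(n-1)$-connected, there is an exact sequence
$$H_{2n}(B)\longrightarrow H_n(B)\otimes H_n(B)\longrightarrow H_{2n-2}(\Omega B),$$
whose maps are the reduced diagonal and the Pontryagin product \cite[Chapter VIII]{Whitehead}. Hence the generator $\iota\in H^n(B)$ satisfies $\langle\iota^2,x\rangle=\pm1$ for some $x\in H_{2n}(B;\Z)$. In particular $g\leq n$. As $\iota^2=\Sq^n\iota$ modulo $2$, the $n$-skeleton of $\Sigma^{-n}\Sigma^\infty B$ is an $(n,g)$-complex. \qed

\subsection{Proof of Theorem~\ref{th:B}}

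For $n=2$, take the product of the Hopf bundle with $S^3$. Let $n\geq4$, put $m=n-2$, and let $Z$ be an even $(n,g)$-complex. After discarding cells, we may assume that $Z$ has a single $n$-cell. Let $p:T\to S^n$ be the homotopy fibre of the map $S^n\to\Omega^\infty\Sigma^nZ$ given by the bottom cell. By Freudenthal's theorem and $g\leq n$, the space $T$ is $(n+g-2)$-connected. The map $p$ is a principal fibration with the infinite-dimensional fibre $Q=\Omega^\infty\Sigma^{n-1}Z$. Our task is to make the fibre finite without losing connectivity.

Let $R$ be the augmented commutative ring $\Sph[\Omega Q]$. The clutching map of $p$ is adjoint to the bottom cell $S^m\to\Omega Q$, and we let $\zeta\in\pi_mR$ be its stable class. Call a finite module $D$ over an augmented ring $A$ \emph{essential} if $D\otimes_A H\Q\neq0$. We first construct an essential $R$-module on which $\zeta$ acts as zero. We then turn it into a bundle.

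\head{A module killed by an odd class.}

\begin{proposition}\label{prop:key}
Let $X$ be a nonzero connective even spectrum, $d>0$ an even integer and $a\in\pi_{d-1}X$. There is an essential $(\Sym X)_{(2)}$-module on which multiplication by $a$ is null.
\end{proposition}

\begin{proof}
We work in $2$-local synthetic spectra with an extra $\Z$-grading, called weight. We write $V(i)$ for the weight $i$ part of $V$. A \emph{shift} of $V$ is obtained by tensoring with some $\nu S^{2j}$ and translating the weights. Let $G=\Sym(\nu X)$, with $\nu X$ in weight one. Tensor products and duals of $G$-modules are taken over $G$.

Let $r$ be the number of cells of $X$. Consider the partition $(r,r-1,\dots,1)$, of size $\ell$. Its hook lengths are odd, so its Young idempotent $e$ lies in $\Z_{(2)}\Sigma_\ell$. The partition is self-conjugate. Hence, for a free graded module $H$ concentrated in odd degrees,
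\begin{equation}\label{eq:young}
eH^{\otimes \ell}\neq0\iff \operatorname{rank}H\geq r .
\end{equation}
Let $J$ be the cofibre of the multiplication $\nu X\otimes G\to G$. Take $Y$ from Lemma~\ref{lem:smith} with $\kappa=3d$, and set
$$K=eJ^{\otimes\ell},\qquad W=K\otimes\nu Y .$$

\step{Step 1: a vanishing range.}
Call a graded object $V$ \emph{negligible} if, for each integer $s$ and each even $t$,
$$\pi^{s,di+t}\big(V(i)\otimes\nu(Y\otimes Y^\vee)\big)=0\quad\text{for all large }i .$$
Negligible objects form a thick subcategory that is closed under shifts. We claim that $K\otimes K^\vee$ is negligible.

Filter $\nu X$ by the skeleta of $X$, and construct $K\otimes K^\vee$ in filtered objects. The filtration is finite in each weight. Its associated graded is the same construction applied to a wedge of spheres. So it suffices to prove the claim for $X=S^{t_1}\vee\dots\vee S^{t_r}$, with all $t_j$ even and nonnegative.

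In this case $G$ has generators $x_1,\dots,x_r$. After inverting $x_j$, the multiplication $\nu X\otimes G\to G$ splits, and $J$ becomes $\Sigma\nu X'\otimes G[x_j^{-1}]$, where $X'$ is the wedge of the other $r-1$ spheres. Up to homotopy, $\Sigma_\ell$ acts on $(\Sigma\nu X')^{\otimes\ell}$ by the same signed permutation matrices as on $H^{\otimes\ell}$, for $H$ odd of rank $r-1$. By~\eqref{eq:young}, $K[x_j^{-1}]=0$. Since $K$ is compact, each $x_j$ acts nilpotently on it. Therefore $K\otimes K^\vee$ lies in the thick subcategory generated by the shifts of
$$\overline G=G/(x_1,\dots,x_r)=\bigotimes_j \Sym(\nu S^{t_j})/x_j .$$

It remains to see that $\overline G$ is negligible. The object $\overline G(i)$ is a sum, over $i=i_1+\dots+i_r$, of relative homotopy orbits of the sphere $\nu S^{\sum i_jt_j}$. Permutations act on this sphere by maps homotopic to the identity. By compactness of the spheres, each summand has a homotopy orbit spectral sequence converging to the group in question, with terms
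$$\widetilde H_l\Big(\bigwedge_j B\Sigma_{i_j}/B\Sigma_{i_j-1};\ \pi^{s+l,\ di+t-\sum i_jt_j}\,\nu(Y\otimes Y^\vee)\Big).$$
Here a factor with $i_j=0$ means $S^0$. By~\eqref{eq:nakaoka}, these terms vanish for $l<i/2$. By Lemma~\ref{lem:smith} and (S2), there is a constant $b$ with $\pi^{s',t'}\nu(Y\otimes Y^\vee)=0$ for $t'<3ds'-b$. For $l\geq i/2$, the coefficients therefore vanish as soon as $di+t<3d(s+i/2)-b$. This holds for large $i$, which proves the claim.

Returning to the given $X$, we obtain an integer $i_0\geq1$ with
\begin{equation}\label{eq:vanish}
\pi^{1,di}\big((W\otimes W^\vee)(i)\big)=0\quad\text{for } i\geq i_0 .
\end{equation}

\step{Step 2: James periodicity.}
Applying $\nu$ to $X\to X\cup_ae^d\to S^d$ gives a boundary map $\tilde a\in\pi^{1,d}\nu X$, with $\tau^{-1}\tilde a=\pm a$. The class $a$ is torsion because $X$ is even. So a nonzero multiple of the identity of $S^d$ lifts to $X\cup_ae^d$, and $\tilde a$ is torsion as well.

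Let $A_1=G/\tilde a$, and let $A$ be the free associative $G$-algebra on the pointed module $G\to A_1$. It has the multiplicative James filtration $G=A_0\to A_1\to\cdots$. The quotient $A_k/A_{k-1}$ is $G\otimes\nu S^{dk}$, generated in weight $k$ by the $k$th power of a class $\Theta$. The class $\Theta$ is central in the homotopy ring of the associated graded, because the symmetry of even spheres is the identity.

Rationally $\tilde a=0$ and the filtration splits. So all differentials $\partial$ in its spectral sequence have torsion image. If $\Theta^k$ survives to some page, then on that page
$$\partial(\Theta^{kN})=N\,\Theta^{k(N-1)}\,\partial(\Theta^k)=0$$
for a suitable $N\geq1$. After finitely many such steps, we find $k\geq i_0$ for which $\Theta^k$ lifts to $A_k/A_{k-i_0}$. Equivalently, the attaching map $\phi:\Sigma^{-1}A_k/A_{k-1}\to A_{k-1}$ factors through $A_{k-i_0}$.

\step{Step 3: the module.}
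After tensoring with $W$, this factorization is adjoint to an element of
$$\pi^{1,dk}\big((A_{k-i_0}\otimes W\otimes W^\vee)(k)\big).$$
The James filtration builds this group from subquotients of the groups~\eqref{eq:vanish} with $i_0\leq i\leq k$, so it is zero. Thus $\phi\otimes W$ is null.

Put $\widetilde D=A_{k-1}\otimes W$. We have shown that $\widetilde D\to A_k\otimes W$ has a retraction. This map factors through $\widetilde D\to A_1\otimes\widetilde D$, which therefore has a retraction too. This says that $\tilde a$ acts as zero on $\widetilde D$.

Apply $\tau^{-1}$ and sum over the weights. We get a finite $(\Sym X)_{(2)}$-module on which $a$ is null. Under base change to $H\Q$, the factors $A_{k-1}$ and $Y$ stay nonzero, since they have only even cells. The module $J$ becomes $\Q\oplus\Sigma H_*(X;\Q)$, so $K$ stays nonzero by~\eqref{eq:young}. The module is therefore essential.
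\end{proof}

\head{A module killed by the clutching class.}
The obstruction to $\zeta$ acting as zero on $R/\zeta$ is a power operation on $\zeta$; compare \cite{Strickland,Burklund}. The condition on $\Sq^n$ lets us factor this obstruction through an even spectrum.

\begin{lemma}\label{lem:D}
There is an essential $R$-module $D$ on which multiplication by $\zeta$ is null.
\end{lemma}

\begin{proof}
Write $\Sigma^mZ=X\cup_\alpha e^{2m+2}$. The spectrum $X$ is even, with cells in dimensions $m$ through $2m$. By Freudenthal's theorem it is a suspension spectrum. So~\eqref{eq:snaith} gives a map of augmented rings $\Sym X\to R$, which sends the bottom cell to $\zeta$.

Regard $\alpha$ as a map $S^{2m+1}\to\Omega^\infty X$. Since $3m>2m+1$, its stable class has the form
$$a+\beta,\qquad a\in\pi_{2m+1}X,\quad \beta\in\pi_{2m+1}\Sym^2X .$$
As $\alpha$ is null in $\Omega Q$, we have $a+\beta=0$ in $\pi_*R$.

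We claim that $\beta$ has nonzero mod $2$ Hurewicz image. The space $\Omega^\infty X\cup_\alpha e^{2m+2}$ maps stably to $\Sigma^mZ$, with degree one on the bottom cell and on the new cell. So $\Sq^{m+2}$ of its bottom class is the class dual to the new cell. But $\Sq^{m+2}$ vanishes on degree $m$ classes of a space. The dual class is therefore zero, which means that $\alpha$ has nonzero image in $H_{2m+1}(\Omega^\infty X;\F_2)$. The class $a$ has zero image because $X$ is even, and the claim follows.

The cofibre of $\Sym^2S^m\to\Sym^2X$ is $(2m+2)$-connective. So $\beta$ lifts to $\Sym^2S^m=\Sigma^m\mathbb{RP}^\infty_m$, where its order divides $4$. By the claim, the lift maps to the generator of $\pi_{2m+1}(\Sym^2S^m/S^{2m})=\Z/2$.

Now let $R_0=\Sym S^m$, graded by weight. Multiplication by $\zeta$ on $R_0/\zeta$ vanishes on the bottom cell. It thus factors through the top cell, by an element of $\pi_{2m+1}(R_0/\zeta)$ of weight two. The weight two part of $R_0/\zeta$ is $\Sym^2S^m/S^{2m}$, so this element is a multiple of $\beta$. After base change,
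\begin{equation}\label{eq:through}
\zeta:\Sigma^mR/\zeta\to R/\zeta\quad\text{factors through}\quad \beta:\Sigma^{2m+1}R\to R .
\end{equation}

Proposition~\ref{prop:key} and base change give an essential $R_{(2)}$-module on which $\beta=-a$ is null. Clearing denominators in the attaching maps, we write it as the localization of an essential $R$-module $D'$. Multiplication by $\beta$ on $D'$ is killed by $4$ and by an odd integer, so it is null. By~\eqref{eq:through}, $\zeta$ is null on $D=D'\otimes_RR/\zeta$. This module is essential because $\zeta$ has augmentation zero.
\end{proof}

\head{Approximating the constant local system.}
View $D$ as a local system on the fibre $Q$. Translation by a point of $Q$ acts on local systems by tensoring with the corresponding invertible $R$-module. The obstruction to extending $D$ over $T$ is therefore the map $S^{n-1}\to B\!\operatorname{Aut}_R(D)$ obtained by translating $D$ along the clutching map. Its class in $\pi_m\operatorname{End}_R(D)$ is $\pm\zeta\cdot\mathrm{id}_D=0$. So $D$ extends to a local system $\mathcal D$ on $T$.

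Let $S=S^{2n+1}$. Call a local system $\mathcal F$ on $T\times S$ \emph{approximable} if there is a constant $b\geq0$ with the following property. For every $N$ there is a map $\mathcal F_N\to\mathcal F$, with $N$-connective cofibre, such that the restriction of $\mathcal F_N$ to the fibre $Q\times S$ is a finite module with cells of dimension at most $N+b$.

\begin{lemma}\label{lem:cones}
Approximable systems are closed under suspension, desuspension, finite sums and cofibres.
\end{lemma}

\begin{proof}
Only cofibres need an argument. Let $\mathcal F\to\mathcal F'$ be a map of approximable systems with constants $b$ and $b'$, and put $N'=N+b+n+1$. The spectrum of maps from $\mathcal F_N$ to $\mathcal F'/\mathcal F'_{N'}$ is the spectrum of sections of a local system on $S^n$. The stalk of that system is the corresponding mapping spectrum over $Q\times S$, which is $(n+1)$-connective. So every such map is null, and $\mathcal F_N\to\mathcal F'$ lifts to $\mathcal F'_{N'}$. The cofibres of these lifts approximate $\mathcal F'/\mathcal F$, with constant $b+b'+n+1$.
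\end{proof}

\begin{lemma}\label{lem:approx}
The constant system $\one$ on $T\times S$ is approximable.
\end{lemma}

\begin{proof}
Let $L=p_!\mathcal D$. Its stalk $D\otimes_R\Sph$ is finite and has nonzero rational homology. Let $\mathcal P$ be the free module on $S$, and write $\boxtimes$ for the external product.

Let $\mu:T\times Q\to T$ be the principal action. Since $T\times Q\simeq T\times_{S^n}T$, base change gives $p^*L\simeq\mu_!(\mathcal D\boxtimes\one_Q)$. The space $Q$ has finite type, and $\mu_!(\mathcal D\boxtimes R)\simeq\mathcal D$. So the skeleta of $Q$ give an exhaustive filtration of $p^*L$ whose $j$th quotient, for $j\geq0$, is a finite sum of copies of $\Sigma^j\mathcal D$. The stages of this filtration show that $p^*(L\otimes L')\boxtimes\mathcal P$ is approximable, for every system $L'$ on $S^n$ with finite stalks.

Let $\phi:I\to\one$ be the fibre of the unit $\one\to L\otimes L^\vee$. Then $\phi\otimes L$ is null. By Theorem~\ref{th:nil}, some $\phi^{\otimes k}$ is null on a stalk, hence on each hemisphere. The usual relative cup product argument shows that $\phi^{\otimes2k}$ is null on $S^n$. So $\one$ is a retract of the cofibre of $\phi^{\otimes 2k}$, which is an iterated extension of the systems $L\otimes L^\vee\otimes I^{\otimes j}$. Put $\mathcal G=\one_T\boxtimes\mathcal P$. By Lemma~\ref{lem:cones}, $\mathcal G\oplus\mathcal H$ is approximable for some $\mathcal H$.

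We remove $\mathcal H$ by an argument of Thomason~\cite{Thomason}; this is the purpose of the factor $S$. The cofibre of $\mathrm{id}\oplus0$ is $\mathcal H\oplus\Sigma\mathcal H$, which is thus approximable. The two cells of $S$ present $\one$ as the cofibre of a map $u:\Sigma^{2n}\mathcal G\to\mathcal G$. So the cofibre $\one\oplus\mathcal H\oplus\Sigma^{2n+1}\mathcal H$ of $u\oplus0$ is approximable. Add $\bigoplus_{i=1}^{2n}\Sigma^i\mathcal H$ to it, and divide by $\bigoplus_{i=0}^{2n+1}\Sigma^i\mathcal H$. Both are sums of suspensions of $\mathcal H\oplus\Sigma\mathcal H$, and the result is $\one$.
\end{proof}

\head{Construction of the bundle.}
Let $b$ be the constant from Lemma~\ref{lem:approx}. Fix $N\geq b+2n+3$ and an approximation $\mathcal F=\mathcal F_N\to\one$. Let $T_1\to T\times S$ be the fibration whose fibre at $x$ is the homotopy fibre of $\Omega^\infty\mathcal F_x\to\Omega^\infty\Sph$ over $1$. This fibre is equivalent to $\Omega^\infty\Phi$, where $\Phi$ is the fibre of $\mathcal F_x\to\Sph$, an $(N-1)$-connective spectrum of finite type. So $T_1$ is $(n+g-2)$-connected. The fibre $F_1$ of $T_1\to S^n$ is simply connected and of finite type.

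By adjunction, the fibrewise suspension spectrum of $T_1$ maps to $\mathcal F$. On a stalk, this map is equivalent to the sum of the identity of $\Sph$ and the counit $\Sigma^\infty\Omega^\infty\Phi\to\Phi$. Its fibre is therefore $(2N-2)$-connective. Taking colimits over $Q\times S$, we obtain a map with $(2N-2)$-connective fibre from $\Sph[F_1]$ to a finite spectrum of dimension at most $N+b$. Hence
$$H_i(F_1;\Z)=0\quad\text{for } N+b<i\leq2N-3 .$$

Give $F_1$ a minimal cell structure \cite[Proposition 4C.1]{Hatcher}. Its $(2N-3)$-skeleton $F$ is then a finite complex of dimension at most $N+b+1$. Make the clutching map $S^{n-1}\times F_1\to F_1$ cellular, keeping it the identity over the base point. Since $N+b+n\leq2N-3$, it carries $S^{n-1}\times F$ into $F$. This restriction is the clutching map of a fibration $T_2\to S^n$ with fibre $F$. The map $T_2\to T_1$ is $(2N-3)$-connected, so $T_2$ is $(n+g-2)$-connected.

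By Theorem~\ref{th:smooth}, $T_2\times S\to S^n$ is equivalent to a smooth bundle with compact fibre $U_0$. Let $E$ be the associated bundle with fibre $\partial(U_0\times D^k)$, with corners rounded. The inclusion of this closed manifold in $U_0\times D^k$ is $(k-1)$-connected. For large $k$, the manifold $E$ is therefore closed, $(n+g-2)$-connected and of dimension at least $6$. \qed

\subsection{Proof of Theorems~\ref{th:parity}, \ref{th:values} and~\ref{th:gap}}

Theorem~\ref{th:gap} follows from Proposition~\ref{prop:dyn} and Theorems~\ref{th:A} and~\ref{th:B}. If the bundle is trivial or $n$ is odd, then $E$ is not $n$-connected, so the codimension is at most $n$. The north--south flow on $S^n$, with $U$ a point, attains $n$. It remains to estimate $\gev$ and $g$.

\head{Lower bounds.}
By the Cartan formula, the smash product of an even $(n,g)$-complex and an even $(n',g)$-complex is an even $(n+n',g)$-complex. Write $\eta$, $\nu$, $\sigma$ now for the Hopf maps. Their cones give $\gev(n)=n$ for $n=2,4,8$. Since $\sigma\nu=0$ and the stable stems $\pi_4$ and $\pi_{12}$ vanish, there are complexes
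$$S^0\cup_\nu e^4\cup_\eta e^6\qquad\text{and}\qquad S^0\cup_\sigma e^8\cup_\nu e^{12}\cup_\eta e^{14}.$$
On the bottom class, the Adem relations give $\Sq^6=\Sq^2\Sq^4\neq0$ in the first. In the second they give $\Sq^{12}=\Sq^4\Sq^8\neq0$ and $\Sq^{14}=\Sq^2\Sq^{12}\neq0$. Taking smash products, we find for even $n$ that $\gev(n)\geq2$ always, that $\gev(n)\geq4$ for $n\geq4$, and that $\gev(n)\geq8$ for $n\neq2,4,6,10,18$.

Next let $q\geq2$. Consider the Thom spectrum of $-\prod_i(1-L_i)$ over $(\mathbb{CP}^\infty)^{\wedge q}$, where the $L_i$ are the tautological line bundles. Apart from the bottom cell, its cells are even and of dimension at least $2q$. Its $n$-skeleton is thus an even $(n,2q)$-complex whenever $w_n\neq0$. Write $x_\Lambda=\sum_{i\in \Lambda}w_2(L_i)$ for $\Lambda\subseteq\{1,\dots,q\}$, and form the Dickson polynomial
$$f(t)=\prod_{|\Lambda|\text{ even}}(t+x_\Lambda)=t^{2^{q-1}}+\sum_{i=0}^{q-2}\delta_i\,t^{2^i}.$$
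Since $f$ is additive, the total Stiefel--Whitney class is
$$w=\frac{f(1+x_{\{1\}})}{f(1)}=1+\frac{f(x_{\{1\}})}{1+\delta_{q-2}+\dots+\delta_0}.$$
The class $\delta_i$ has degree $2^q-2^{i+1}$, so a product of two of them has larger degree than $\delta_0$. Hence $w_{2^q}=f(x_{\{1\}})$ and $w_{2^{q+1}-2}=f(x_{\{1\}})\delta_0$. Both are products of nonzero linear forms. As $2^{q-1}$ and $2^q-1$ are coprime, every even $n\geq4^q$ is a sum of copies of $2^q$ and $2^{q+1}-2$. Therefore
$$\gev(n)\geq2\lfloor\log_4n\rfloor>\log_2n-2,$$
which completes the proof of Theorem~\ref{th:parity}.

\head{Upper bounds.}
Suppose there is an $(n,g)$-complex with $g>2^t$. Then $\Sq^1,\Sq^2,\dots,\Sq^{2^t}$ vanish on its bottom class. So $\Sq^n$ is nonzero modulo the left ideal they generate. The dual of the quotient by this ideal is polynomial, on generators of degrees
$$2^{t+2}-2^i\quad(0\leq i\leq t+1)\qquad\text{and}\qquad 2^j-1\quad(j>t+2).$$
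Thus $n$ is a sum of such numbers.

For $t=2$ the degrees are $8,12,14,15,31,\dots$, which gives $g(n)\leq4$ for $n=4,6,10,18$. For $t=3$ they are $16,24,28,30,31,63,\dots$, which gives $g(n)\leq8$ for the twelve values in the last line of Theorem~\ref{th:values}. Together with $g(2)=2$, this proves all the exact values.

If $n$ is not a power of two, choose $t$ with $2^t<g\leq2^{t+1}$. Then $n\geq3\cdot2^t$, so $g\leq2n/3$.

Finally let $n=2^{k+1}\geq16$, and suppose that $g\geq5n/8$. Adams \cite[Theorem 4.6.1]{Adams} expresses $\Sq^n$ of the bottom class as a sum $\sum a_{ij}\Phi_{ij}$, over $0\leq i\leq j\leq k$ with $j\neq i+1$. Here the $a_{ij}$ are Steenrod operations, and $\Phi_{ij}$ is a value of a secondary operation of degree $2^i+2^j-1$. Every $\Phi_{ij}$ other than $\Phi_{kk}$ has positive degree less than $5n/8$, and so vanishes. The operation $a_{kk}$ has degree one, and the image of $\Sq^1$ vanishes on integral homology classes. This contradicts the definition of an $(n,g)$-complex. Hence $g(n)<5n/8$, and in particular $c(S^{16})\leq24$. This completes the proof of Theorem~\ref{th:values}. \qed

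\end{document}
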